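# Randomized Low Rank Approximation with Gaussian Test Matrices: Perturbation Theory and Improved Rounding Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rounding errors in the randomized singular value decomposition (SVD) depend on the random test matrix, and the matrices being orthonormalized can be arbitrarily ill conditioned. We bound the effect of these errors for any $m\times n$ matrix $A$ with $m\ge n$ and a Gaussian test matrix with $k<n$ columns, with or without power iteration. With probability at least $1-\delta$, arbitrary perturbations of the rangefinder steps, with Frobenius norms summing to $\varepsilon$, increase the Frobenius norm error by at most $O(\delta^{-1}(k\log(1/\delta))^{1/2}\varepsilon)$. No singular value gap or oversampling is needed, and the factor is optimal apart from the logarithm. We apply this result to a Householder implementation with a fixed summation order, an exact small SVD, and $mku$ sufficiently small, where $u$ is the unit roundoff. For fixed $\delta$ and a fixed number of power steps, the computed error exceeds the exact arithmetic error by at most $O(mk^{3/2}u\|A\|_F)$. This replaces $n^{1/2}$ by $k^{1/2}$ in the bound of Connolly, Higham, and Pranesh for the basic method, and establishes the order they state for the power iteration. A counterexample shows that their worst-case bounds cannot hold without a probability of failure.

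**Key words.** randomized SVD, power iteration, rounding error analysis, perturbation theory, Gaussian matrix, Householder QR factorization

**AMS subject classifications.** 65G50, 65F55, 68W20

## 1. Introduction

The randomized SVD [7] is a standard method for approximating $A\in\mathbb R^{m\times n}$, $m\ge n$, by a matrix of rank at most $k<n$. It samples the range of $A$, optionally refines the sample by $q$ steps of power iteration, and factorizes the projection of $A$ onto the resulting subspace. Algorithm 1.1 gives the details. We write $A_s=A$ for odd $s$ and $A_s=A^T$ for even $s$, and we call a matrix Gaussian if its entries are independent and standard normal.

**Algorithm 1.1.** Given $A$, $k$, and $q\ge0$, compute $A\approx U\Sigma_0V_0^T$.

1. Draw a Gaussian $\Omega\in\mathbb R^{n\times k}$. Set $Q_0=\Omega$ and $t=2q+1$.
2. For $s=1:t$, let $Q_s$ be the orthonormal factor in a thin QR factorization of $A_sQ_{s-1}$.
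3. Set $Q=Q_t$, compute the SVD $Q^TA=U_0\Sigma_0V_0^T$, and form $U=QU_0$.

In exact arithmetic the error is $\|(I-QQ^T)A\|_F$. In floating-point arithmetic the computed subspace may be far from the range of $Q$, and Nakatsukasa [12, sect. 2.4] noted that the stability of the method was therefore an open problem. Connolly, Higham, and Pranesh [4, Thm. 2.3] state a bound for all test matrices with isotropic columns. For Gaussian $\Omega$ and $q=0$ it says that the computed approximation $\widehat A$ satisfies
$$\|A-\widehat A\|_F\le\|(I-QQ^T)A\|_F+O(mn^{1/2}ku)\|A\|_F. \tag{1.1}$$
For $q\ge1$ they state a bound of the same form with constant $O(mk^{3/2}u)$ [4, Thm. 2.5], which has since been used for precision selection [14].

Both proofs have a gap. Let $F$ be the difference between the exact and perturbed projectors. The first proof uses $\mathbb E\|FA\Omega\|_F^2=k\|FA\|_F^2$, although $F$ depends on $\Omega$. The second uses $\|FA\|_F=\|FAQ_{2q}\|_F$, although $Q_{2q}$ has only $k$ columns. We will see that the statements themselves need modification.

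Other perturbation results use different benchmarks. Chen et al. [3, Thm. 3.1] allow arbitrary errors when $q=0$, but compare with the structural upper bound of [7] rather than the exact arithmetic error. Analyses of the noisy power method [1], [9] compare with the optimal subspace or approximation after sufficiently many steps, under noise tolerances that depend on singular values or their gaps.

Our aim is to prove a bound of the form (1.1) for Gaussian $\Omega$ and every $q$, with $k^{1/2}$ in place of $n^{1/2}$ and an explicit failure probability. The exact arithmetic error, for the same $\Omega$ and $q$, keeps the coefficient 1. The rounding errors are worst case and may depend on $\Omega$ in any way.

In section 2 we determine how much the rangefinder can amplify arbitrary perturbations. In section 3 we bound the perturbations caused by rounding and obtain our main result, Theorem 3.3, followed by a smaller bound under oversampling and the counterexample. Section 4 contains concluding remarks.

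## 2. Perturbation analysis

Throughout, $c$ denotes an absolute constant whose value may change between occurrences. We write $Y^+$ for the pseudoinverse, $\preceq$ for the positive semidefinite ordering, and $\langle C,D\rangle=\operatorname{trace}(C^TD)$.

Let $\widetilde Q_1,\dots,\widetilde Q_t$ be any matrices with orthonormal columns and the same dimensions as $Q_1,\dots,Q_t$. With $\widetilde Q_0=\Omega$ and $\widetilde N_s=I-\widetilde Q_s\widetilde Q_s^T$, define the residuals
$$\varepsilon_s=\|\widetilde N_sA_s\widetilde Q_{s-1}\|_F,\qquad \varepsilon=\sum_{s=1}^t\varepsilon_s.$$
If $\widetilde Q_s$ is an orthonormal QR factor of $A_s\widetilde Q_{s-1}+\Delta$, then $\varepsilon_s\le\|\Delta\|_F$. We wish to compare
$$\widetilde f=\|\widetilde N_tA\|_F\quad\text{with}\quad f=\|(I-QQ^T)A\|_F.$$

Pad $A$ with zero columns to make it square, pad $\Omega$ and the even-numbered bases with zero rows, and pass to the bases of singular vectors. This changes none of $\varepsilon_s$, $f$, and $\widetilde f$. We may therefore assume in this section that
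$$A=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad\sigma_1\ge\dots\ge\sigma_m\ge0.$$
Rows of $\Omega$ for which $\sigma_i=0$ play no role, so we may regard $\Omega$ as an $m\times k$ Gaussian matrix, with rows $g_i^T$. We put $\tau=(\sum_{i>k}\sigma_i^2)^{1/2}$, so that $\tau\le f$.

We start with an elementary bound, which for $t=1$ is close to [3, Thm. 3.1].

**Lemma 2.1.** *For any $\Omega$ and any conformable $Z$,*
$$\widetilde f\le\|A-A\Omega Z\|_F+\varepsilon_1\|Z\|_2+\Big(\sum_{s=2}^t\varepsilon_s^2\Big)^{1/2}.$$

*Proof.* Writing $A=(A-A\Omega Z)+A\Omega Z$ shows that the first two terms bound $\|\widetilde N_1A\|_F$. For $s\ge2$,
$$\|\widetilde N_s\Sigma\|_F^2=\|\widetilde N_s\Sigma\widetilde N_{s-1}\|_F^2+\varepsilon_s^2\le\|\widetilde N_{s-1}\Sigma\|_F^2+\varepsilon_s^2.\qquad∎$$

The next lemma contains the probabilistic part of the argument. Its proof combines a leave-one-out calculation of the kind used in [5], [6], the auxiliary Gaussian vector of Sankar, Spielman, and Teng [13], and a Cauchy–Binet expansion related to that for weighted least squares [2].

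**Lemma 2.2.** *Let $B=\operatorname{diag}(b_i)$ have rank at least $k$, let $\Omega$ be Gaussian, and set*
$$Y=B\Omega,\quad P=YY^+,\quad N=I-P,\quad M=Y^+\big(B^2+\|NB\|_F^2I\big)(Y^+)^T.$$
*For $x>0$ and fixed weights $d_i\ge0$,*
$$\Pr(\operatorname{trace}M>kx^2)\le 11/x, \tag{2.1}$$
$$\Pr\Big(\sum_i d_i\,g_i^TMg_i>(1+x\operatorname{trace}M)\sum_i d_i\Big)\le\sqrt2\,e^{-x/4}. \tag{2.2}$$

*Proof.* Let $K\succeq0$ have trace 1 and let $g$ be a Gaussian vector. Jensen's inequality gives $\mathbb Ee^{\theta g^TKg}\le(1-2\theta)^{-1/2}$ for $\theta<1/2$. The choices $\theta=-1/(2y)$ and $\theta=1/4$ yield
$$\Pr(g^TKg\le y)\le(ey)^{1/2},\qquad \mathbb Ee^{g^TKg/4}\le\sqrt2. \tag{2.3}$$

Almost surely $Y$ has rank $k$. Let $\omega_1$ be the first column of $\Omega$, let $N_1$ project onto the orthogonal complement of the last $k-1$ columns of $Y$, and put $z=N_1B\omega_1$. The first row of $Y^+$ is $z^T/\|z\|_2^2$, and $N_1=N+zz^T/\|z\|_2^2$. Hence
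$$M_{11}=\|N_1B\|_F^2/\|N_1B\omega_1\|_2^2. \tag{2.4}$$
Since $N_1$ is independent of $\omega_1$, (2.3) gives $\Pr(M_{11}\ge y)\le(e/y)^{1/2}$.

Replacing $\Omega$ by $\Omega O$, with $O$ orthogonal, replaces $M$ by $O^TMO$. For an independent Gaussian $g\in\mathbb R^k$, the variable $g^TMg$ is thus distributed as $\|g\|_2^2M_{11}$, and so $\Pr(g^TMg\ge y)\le(ek/y)^{1/2}$. By (2.3), conditionally on $M$ we have $g^TMg\ge\operatorname{trace}(M)/(4e)$ with probability at least $1/2$. Taking $y=kx^2/(4e)$ bounds the probability in (2.1) by $4e/x<11/x$.

For (2.2), let $J$ range over the sets of $k$ row indices, let $\Omega_J$ be the corresponding square submatrix, and put $b_J=\prod_{i\in J}b_i$. By the Cauchy–Binet formula, $\Delta:=\det(Y^TY)=\sum_Jb_J^2\det(\Omega_J)^2$. We claim that
$$\Delta M=\sum_Jb_J^2\operatorname{adj}(\Omega_J)\operatorname{adj}(\Omega_J)^T. \tag{2.5}$$
As a function of $\omega_1$, $\Delta$ is proportional to $\|N_1B\omega_1\|_2^2$. By (2.4), $\Delta M_{11}$ is therefore the sum of the values of $\Delta$ at $\omega_1=e_1,\dots,e_m$. Cofactor expansion identifies this sum with the $(1,1)$ entry on the right of (2.5). Both sides are symmetric and transform in the same way under $\Omega\mapsto\Omega O$, which proves the claim.

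If $i\in J$ then $\|g_i^T\operatorname{adj}(\Omega_J)\|_2^2=\det(\Omega_J)^2$. Let $K_i$ be the sum of the terms in (2.5) with $i\notin J$. It is independent of $g_i$, and $\operatorname{trace}K_i\le\Delta\operatorname{trace}M$. Hence
$$g_i^TMg_i\le1+\xi_i\operatorname{trace}M,\qquad \xi_i=g_i^TK_ig_i/\operatorname{trace}K_i,$$
with $\xi_i=0$ if $K_i=0$. By (2.3) and convexity, any fixed convex combination $\xi$ of the $\xi_i$ satisfies $\mathbb Ee^{\xi/4}\le\sqrt2$. Markov's inequality gives (2.2). ∎

These lemmas settle two cases. If $\operatorname{rank}A\le k$, take $B=\operatorname{diag}(I_k,0)$. If $\operatorname{rank}A>k$ and $q=0$, take $B=\Sigma$. In both cases $Z=Y^+B$ satisfies $\|A-A\Omega Z\|_F\le f$ and $\|Z\|_2^2\le\operatorname{trace}M$. Thus, with probability at least $1-\delta$,
$$\widetilde f\le f+11k^{1/2}\delta^{-1}\varepsilon. \tag{2.6}$$

### 2.1. The power iteration

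For $q\ge1$ we must also show that perturbations do not destroy the accuracy gained in the later steps. Assume that $\operatorname{rank}A>k$, and use the notation of Lemma 2.2 with $B=\Sigma^t$. Then $P=QQ^T$ and $f=\|N\Sigma\|_F$. Define
$$\alpha=(2\|NB\|_2)^{1/t}>0,\qquad T=Y^+[\,B\ \ \alpha^tI\,].$$
Given $w\ge k^{1/2}$, call the index $i$ *low* if $\sigma_i^t<\alpha^t/w$, and let $\Sigma_L$ be $\Sigma$ with all other diagonal entries set to zero. We say that $w$ is *admissible* if
$$\|T\|_2\le w,\qquad\|\Sigma_L\|_F\le w\tau,\qquad\|\Sigma_L\Omega T\|_F\le w\tau. \tag{2.7}$$
These conditions involve only the exact iteration.

**Lemma 2.3.** *For $0<\delta\le1/2$ there is a number $w\le c\,\delta^{-1}(k\log(1/\delta))^{1/2}$ that is admissible with probability at least $1-\delta$.*

*Proof.* Let $r\ge0$ be the least integer with $\sum_{i>r}\sigma_i^2\le2\tau^2$, so that $r\le k$. Put
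$$\beta=1+4k(33/\delta)^2\log(5/\delta),\qquad w^2=12\beta.$$
Apply (2.1) with $x=33/\delta$, and apply (2.2) twice with $x=4\log(5/\delta)$. With probability at least $1-\delta$,
$$\operatorname{trace}M\le\beta,\qquad\sum_{i>r}\sigma_i^2g_i^TMg_i\le2\beta\tau^2,\qquad\sum_{i\ge r}\sigma_i^{2t}g_i^TMg_i\le\beta\sum_{i\ge r}\sigma_i^{2t},$$
where the last inequality is omitted if $r=0$. Since $TT^T\preceq4M$, the first two inequalities give (2.7) provided that every low index exceeds $r$.

To check this for $r\ge1$, put $p=k-r+1$. Minimality of $r$ gives $\tau^2<p\sigma_r^2$, and so
$$\sum_{i\ge r}\sigma_i^{2t}\le\sigma_r^{2t-2}(\sigma_r^2+2\tau^2)\le3p\sigma_r^{2t}.$$
We also have $\sum_{i\ge r}P_{ii}\ge p$, $P_{ii}=\sigma_i^{2t}g_i^T(Y^TY)^{-1}g_i$, and $M\succeq\|NB\|_F^2(Y^TY)^{-1}$. Therefore
$$p\|NB\|_F^2\le\sum_{i\ge r}\sigma_i^{2t}g_i^TMg_i\le3p\beta\sigma_r^{2t}.$$
It follows that $\alpha^t\le w\sigma_r^t$, as required. ∎

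The rest of the argument is deterministic. We follow the orthogonal complement of the final perturbed subspace backward through the iteration. Let the columns of $X_t$ be an orthonormal basis for the range of $\widetilde N_t$, so that $\widetilde f=\|\Sigma X_t\|_F$. Define
$$X_s=\widetilde N_s\Sigma X_{s+1},\quad F_s=\Sigma X_{s+1}-X_s\quad(1\le s<t),\qquad X_0=\Sigma X_1,\quad F_0=\Omega^TX_0.$$
Because $X_{s+1}=\widetilde N_{s+1}X_{s+1}$, every conformable $D$ satisfies
$$\|F_sD\|_F\le\varepsilon_{s+1}\|X_{s+1}D\|_2,\qquad0\le s<t. \tag{2.8}$$
The recurrence gives $X_0=BX_t-\sum_{s=1}^{t-1}\Sigma^sF_s$. Multiplying by $(\Omega Y^+)^T$ yields
$$PX_t=(Y^+)^TF_0+\sum_{s=1}^{t-1}(\Sigma^s\Omega Y^+)^TF_s. \tag{2.9}$$
Substituting this into $BX_t=BNX_t+BPX_t$, we obtain
$$X_0=BNX_t+(Y^+B)^TF_0-\sum_{s=1}^{t-1}R_s^TF_s,\qquad R_s=\Sigma^s(I-\Omega Y^+B). \tag{2.10}$$

Using the SVD of $X_0$, choose the basis $X_t$ so that $X_0$ has orthogonal columns. We assign a growth rate to each column by setting
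$$\rho=\max(\alpha,4\varepsilon),\qquad\lambda_j=\max\big(\rho,\|X_0e_j\|_2^{1/t}\big),\qquad\Lambda=\operatorname{diag}(\lambda_j).$$
These rates control all the intermediate steps.

**Lemma 2.4.** *We have $\|\Sigma X_t\Lambda^{-1}\|_2\le3$, and $G_s=F_s\Lambda^{s+1-t}$ satisfies $\|G_s\|_F\le2\varepsilon_{s+1}$ for $0\le s<t$.*

*Proof.* Let $Z_s=X_s\Lambda^{s-t}$ and $\zeta=\max_{0\le s\le t}\|Z_s\|_2$. Then $\|Z_0\|_2\le1$, $\|Z_t\|_2=1$, and
$$Z_s=\Sigma Z_{s+1}\Lambda^{-1}-E_s,\qquad0\le s<t,$$
where $E_0=0$ and $E_s=F_s\Lambda^{s-t}$ for $s\ge1$. By (2.8), $\sum_s\|E_s\|_F\le\varepsilon\zeta/\rho\le\zeta/4$.

The recurrence acts on each entry separately. Construct another solution $D_s$ by starting entry $(i,j)$ from zero at $s=t$ if $\sigma_i\le\lambda_j$, and from zero at $s=0$ otherwise. In the chosen direction the multiplier is at most 1. Hence $|D_s|\le\sum_l|E_l|$ entrywise, and $\|D_s\|_F\le\zeta/4$.

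The difference $H_s=Z_s-D_s$ satisfies $H_s=\Sigma H_{s+1}\Lambda^{-1}$. We now use the standard argument for Heinz-type inequalities. For $0<s<t$, the matrix $H_s^TH_s=\Lambda^{-1}H_{s+1}^T\Sigma H_s$ is similar to $H_{s+1}^TH_{s-1}$, so
$$\|H_s\|_2^2\le\|H_{s-1}\|_2\|H_{s+1}\|_2.$$
The sequence $\|H_s\|_2$ is therefore convex, and is bounded by the larger of its end values, which is at most $1+\zeta/4$. Thus $\zeta\le1+\zeta/2$, that is, $\zeta\le2$. The claims follow from (2.8) and $\Sigma X_t\Lambda^{-1}=Z_{t-1}+E_{t-1}$. ∎

We can now compare the two errors, with no restriction on the size of $\varepsilon$.

**Lemma 2.5.** *If $Y$ has rank $k$ and $w$ is admissible then $\widetilde f\le f+84w\varepsilon$.*

*Proof.* Put $\eta=w\varepsilon$. A prime denotes restriction to the columns with $\lambda_j>\rho$, and a double prime restriction to the others. For $\Lambda$ we restrict both rows and columns. With $a=\|\Sigma X_t''\|_F$ and $b=\|\Lambda'\|_F$, Lemma 2.4 gives
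$$\widetilde f^{\,2}\le a^2+9b^2. \tag{2.11}$$
For $0\le j\le t$, let $S_j$ be diagonal with $i$th entry $0$ if $i$ is low and $\sigma_i^{-j}$ otherwise. Then
$$\|S_j\|_2\le w\alpha^{-j},\qquad\|\Sigma_L\|_2\le\alpha,\qquad\Sigma^s=\Sigma_L^s+S_{t-s}B\quad(1\le s\le t). \tag{2.12}$$

*Bound for $b$.* By (2.12),
$$R_s=\Sigma_L^s(I-\Omega Y^+B)+S_{t-s}NB.$$
The first term has Frobenius norm at most $2w\tau\alpha^{s-1}$, by (2.7), and the second has 2-norm at most $w\alpha^s/2$. The matrix $W=X_0'(\Lambda')^{-t}$ has orthonormal columns. For $s\ge1$ we have $\|(\Lambda')^{1-s}\|_2\le\alpha^{1-s}$ and $\|(\Lambda')^{1-s}\|_F\le\alpha^{-s}b$. Hence
$$\|R_sW(\Lambda')^{1-s}\|_F\le w(2\tau+b).$$
Take the inner product of the primed part of (2.10) with $W(\Lambda')^{2-t}$. The left side becomes $b^2$. The first term on the right is at most $b^2/2$, since $\|BN\|_2\le\lambda_j^t/2$. Therefore
$$\frac{b^2}2\le\langle Y^+BW\Lambda',G_0'\rangle-\sum_{s=1}^{t-1}\langle R_sW(\Lambda')^{1-s},G_s'\rangle\le2\eta(2\tau+b).$$
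Using $4\eta b\le b^2/2+8\eta^2$ and $\tau\le f$, we conclude that
$$b^2\le16\eta f+16\eta^2. \tag{2.13}$$

*Bound for $a$.* Let $V=\Sigma X_t''$, so that $\|V\|_F=a$ and $\|V\|_2\le3\rho$. If $\rho=4\varepsilon$, the first $k$ rows of $V$ have Frobenius norm at most $12k^{1/2}\varepsilon\le12\eta$. The other rows have Frobenius norm at most $\tau$, so $a\le f+12\eta$.

Otherwise $\rho=\alpha$. Expanding $\|V-\Sigma PX_t''\|_F^2=\|\Sigma NX_t''\|_F^2\le f^2$ and using (2.9) gives
$$a^2\le f^2+2\langle Y^+\Sigma V,F_0''\rangle+2\sum_{s=1}^{t-1}\langle\Sigma^s\Omega Y^+\Sigma V,F_s''\rangle. \tag{2.14}$$
Since $\alpha^{2t-2}\Sigma^2\preceq B^2+\alpha^{2t}I$, (2.7) implies
$$\|Y^+\Sigma\|_2\le w\alpha^{1-t},\qquad\|\Sigma_L\Omega Y^+\Sigma\|_F\le w\tau\alpha^{1-t}.$$
Jensen's inequality gives $\|\Sigma x\|_2\le\|Bx\|_2^{1/t}$ for unit vectors $x$, so $\|N\Sigma\|_2\le\alpha$. By (2.12), for $1\le s<t$,
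$$\Sigma^s\Omega Y^+\Sigma=\Sigma_L^s\Omega Y^+\Sigma+(S_{t-s-1}-S_{t-s}N\Sigma).$$
The first term has Frobenius norm at most $w\tau\alpha^{s-t}$, and the second has 2-norm at most $2w\alpha^{s+1-t}$. Hence
$$\|\Sigma^s\Omega Y^+\Sigma V\|_F\le w\alpha^{s+1-t}(3\tau+2a).$$
By Lemma 2.4, $\|F_s''\|_F\le2\varepsilon_{s+1}\alpha^{t-s-1}$, so (2.14) gives $a^2\le f^2+\eta(12f+8a)$. Thus $(a-4\eta)^2\le(f+6\eta)^2$, and again $a\le f+12\eta$.

Substituting this bound and (2.13) into (2.11) gives
$$\widetilde f^{\,2}\le f^2+168\eta f+288\eta^2\le(f+84\eta)^2.\qquad∎$$

Combining (2.6) with Lemmas 2.3 and 2.5 proves the following result.

**Theorem 2.6.** *Let $A\in\mathbb R^{m\times n}$ with $m\ge n>k$, let $q\ge0$ and $0<\delta\le1/2$, and let $\Omega\in\mathbb R^{n\times k}$ be Gaussian. With probability at least $1-\delta$, all sequences $\widetilde Q_1,\dots,\widetilde Q_t$ of matrices with $k$ orthonormal columns simultaneously satisfy*
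$$\|(I-\widetilde Q_t\widetilde Q_t^T)A\|_F\le\|(I-QQ^T)A\|_F+c\,\frac{(k\log(1/\delta))^{1/2}}{\delta}\sum_{s=1}^t\varepsilon_s.$$

The factor multiplying the residuals does not depend on $A$, $m$, $n$, or $q$. Since one event covers every sequence, the perturbations may depend on $\Omega$.

### 2.2. Sharpness

Only the logarithm and the constant in this factor can be improved.

**Theorem 2.7.** *Let $A=\operatorname{diag}(I_k,0)\in\mathbb R^{m\times n}$ with $m\ge n>k$, let $q\ge0$ and $0<\delta\le1/3$, and let $\Omega$ be Gaussian. With probability at least $\delta$ there is a sequence with $\varepsilon>0$ and $\widetilde f\ge f+k^{1/2}\varepsilon/(6\delta)$.*

*Proof.* Let $G$ comprise the first $k$ rows of $\Omega$, and let $x$ be a left singular vector for $\sigma_{\min}(G)$. Let each $\widetilde Q_s$ span $e_{k+1}$ together with the orthogonal complement of $x$ in $\operatorname{span}(e_1,\dots,e_k)$. Almost surely $f=0$, $\widetilde f=1$, and $\varepsilon=\varepsilon_1=\sigma_{\min}(G)>0$.

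Write $G=[G_1\ \ g]$ and $g=G_1y+\gamma v$, where $v$ is a unit normal to the range of $G_1$. Then
$$\sigma_{\min}(G)\le|\gamma|(1+\|y\|_2^2)^{-1/2},$$
and $\gamma$ is standard normal and independent of $y$. Given $G_1$, the vector $y$ is normal with covariance $(G_1^TG_1)^{-1}$. Hence $\|y\|_2^2$ has Hotelling's distribution, that of a ratio $\chi^2_{k-1}/\chi^2_2$ of independent variables, and $\mathbb E(1+\|y\|_2^2)^{-1}=2/(k+1)$.

By Markov's inequality, $(1+\|y\|_2^2)^{-1}\le4/k$ with probability at least $1/2$. Since $\Pr(|\gamma|\le3\delta)\ge2\delta$, we have $\varepsilon\le6\delta k^{-1/2}$ with probability at least $\delta$. ∎

## 3. Rounding error analysis

We return to the original coordinates and make the following assumptions.

- (A1) Each arithmetic operation and square root has relative error at most $u$. The matrix $A$ is stored exactly, and $\Omega$ may be rounded on input. Moreover $mku\le c_0$, for a sufficiently small absolute constant $c_0$.
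- (A2) Matrix products are evaluated by inner products, with a summation order that is fixed in advance and is the same for all entries of a given product.
- (A3) QR factorizations use the unblocked Householder algorithm. Each orthonormal factor is either applied in factored form or formed by applying the reflectors to the first $k$ columns of the identity.
- (A4) As in [4], the small SVD on line 3 is exact.

We write $\widehat A=\widehat U\Sigma_0V_0^T$ for the product of the computed factors. A backward stable SVD would add an error of the order of its backward error, which would not be amplified by Theorem 2.6.

The usual bounds for multiplication and QR factorization are too weak for our purpose. We refine them by keeping the partial sums in the error bound, as is done for summation in [8], [10, sect. 4.2] and for random data in [11].

**Lemma 3.1.** *Let the product $CD$ have inner dimension $l\le m$, and let $\mathcal T$ comprise the $2l-1$ index sets at the nodes of its summation tree. Then*
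$$\|\mathrm{fl}(CD)-CD\|_F\le cu\sum_{J\in\mathcal T}\|C(:,J)D(J,:)\|_F, \tag{3.1}$$
*even if $D$ is rounded on input. Moreover, applying a computed Householder reflector to a matrix $C$ with at most $m$ rows produces*
$$HC+\Delta,\qquad\|\Delta\|_F\le c_1mu\|C\|_2, \tag{3.2}$$
*where $H$ is the corresponding exact reflector and $c_1$ is an absolute constant.*

*Proof.* For one entry of $CD$, let $s_J$ be the exact partial sum at node $J$ and let $e_J$ be the error in its computed value. At a leaf, $|e_J|\le3u|s_J|$. At a node with children $J_1$ and $J_2$,
$$|e_J|\le(1+u)(|e_{J_1}|+|e_{J_2}|)+u|s_J|.$$
The final error is thus at most $3u(1+u)^l\sum_J|s_J|$, which gives (3.1).

By [10, Lem. 19.1 and sect. 19.3], we can write $H=I-vv^T$ with $\|v\|_2^2=2$, where the computed vector satisfies $|\widehat v-v|\le cmu|v|$. For the row vector $\widehat v^TC$, each term of the sum in (3.1) is at most $\|\widehat v\|_2\|C\|_2$. Hence
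$$\|\mathrm{fl}(\widehat v^TC)-v^TC\|_2\le cmu\|C\|_2,$$
and the computed rank-one update differs from $vv^TC$ by at most $cmu\|C\|_2$ in the Frobenius norm. The subtraction adds at most $cu\|C\|_F\le cm^{1/2}u\|C\|_2$. In a QR step the column being reduced is overwritten by its computed norm times $\pm e_1$, which also incurs an error of at most $cmu\|C\|_2$. ∎

Since $(1+c_1mu)^k\le2$, applying $k$ reflectors to $C$ incurs an error of Frobenius norm at most $cmku\|C\|_2$. The same bound holds for the backward error of QR factorization when $C$ has $k$ columns.

Let $\widetilde Q_s$ comprise the first $k$ columns of the product of the exact reflectors from the $s$th computed factorization. For $s\ge2$, the computed product on line 2 differs from $A_s\widetilde Q_{s-1}$ by at most $cmku\|A\|_2$ in the Frobenius norm. In factored form this follows by applying the reflectors to $A_s^T$. An explicitly formed factor has error at most $cmku$, and by (3.1) the multiplication adds at most $cmk^{1/2}u\|A\|_2$. Including the error of the next factorization, we have
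$$\varepsilon_s\le cmku\|A\|_2,\qquad s=2:t. \tag{3.3}$$
In the same way, line 3 computes $\widetilde Q_t^TA+E=U_0\Sigma_0V_0^T$ and $\widehat U=\widetilde Q_tU_0+\Delta U$, with $\|E\|_F\le cmku\|A\|_2$ and $\|\Delta U\|_F\le cmku$. Since $A-\widehat A=\widetilde N_tA-\widetilde Q_tE-\Delta U\Sigma_0V_0^T$,
$$\|A-\widehat A\|_F\le\widetilde f+cmku\|A\|_2. \tag{3.4}$$

It remains to bound $\varepsilon_1$. Although $\|A\Omega\|_2$ can be of order $k^{1/2}\|A\|_F$, we can avoid the factor $k^{1/2}$ because the bound on the trailing block improves as the factorization proceeds. We need two standard results.

- For a Gaussian $G\in\mathbb R^{i\times n}$, a Gaussian vector $g$, and a bounded set $S\subset\mathbb R^n$ [15, Thm. 9.1.1],
$$\mathbb E\sup_{z\in S}\big|\|Gz\|_2-i^{1/2}\|z\|_2\big|\le c\,\mathbb E\sup_{z\in S}|g^Tz|. \tag{3.5}$$
- If $\Phi$ is an $L$-Lipschitz function of a Gaussian matrix with respect to the Frobenius norm, then $\Pr(\Phi>\mathbb E\Phi+Ly)\le e^{-y^2/2}$ for $y\ge0$ [7, Prop. 10.3].

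**Lemma 3.2.** *There is a function $\Phi$ of $\Omega$ such that $\varepsilon_1\le2\Phi$ for all rounding errors allowed by* (A1)*, and*
$$\Pr\big(\Phi>c(1+y)mku\|A\|_F\big)\le e^{-y^2/2},\qquad y\ge0.$$

*Proof.* Let $C_i$ be the computed trailing $(m-i)\times(k-i)$ block after $i$ steps of the first factorization, and put
$$\mu=\|\mathrm{fl}(A\Omega)-A\Omega\|_F+c_1mu\sum_{i=0}^{k-1}\|C_i\|_2.$$
By (3.2), the whole computed matrix after $i$ steps is $O_i^TA\Omega+\Delta_i$, with $O_i$ orthogonal and $\|\Delta_i\|_F\le\mu$. Taking $i=k$ gives $\varepsilon_1\le\mu$.

Let $\Omega_i=\Omega(:,1:i)$ and
$$\phi_i=\max_{\|x\|_2\le1}\big|\|\Omega_i^TA^Tx\|_2-i^{1/2}\|A^Tx\|_2\big|.$$
Then $\phi_i$ is $\|A\|_2$-Lipschitz, and $\mathbb E\phi_i\le c\,\mathbb E\|Ag\|_2\le c\|A\|_F$ by (3.5).

For $1\le i<k$, let $x$ be a unit vector in the span of the last $m-i$ columns of $O_i$. The first $i$ columns of the computed matrix vanish below row $i$, so $\|\Omega_i^TA^Tx\|_2\le\mu$. Hence $\|A^Tx\|_2\le i^{-1/2}(\mu+\phi_i)$. Since $\|\Omega^TA^Tx\|_2\le k^{1/2}\|A^Tx\|_2+\phi_k$ for every unit vector $x$,
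$$\|C_i\|_2\le(k/i)^{1/2}(\mu+\phi_i)+\phi_k+\mu,\qquad\|C_0\|_2\le k^{1/2}\|A\|_2+\phi_k+\mu.$$
Using $\sum_{i=1}^{k-1}(k/i)^{1/2}\le2k$ and (3.1), we obtain $\mu\le\Phi+3c_1mku\,\mu$, where
$$\Phi=cu\sum_{J\in\mathcal T}\|A(:,J)\Omega(J,:)\|_F+c_1mu\Big(k^{1/2}\|A\|_2+k\phi_k+\sum_{i=1}^{k-1}(k/i)^{1/2}\phi_i\Big).$$
By (A1), $\mu\le2\Phi$. Each term of the first sum has mean at most $k^{1/2}\|A\|_F$ and is $\|A\|_2$-Lipschitz. The mean and the Lipschitz constant of $\Phi$ are therefore both at most $cmku\|A\|_F$, and Gaussian concentration completes the proof. ∎

Apply Theorem 2.6 and Lemma 3.2, each with failure probability $\delta/2$. Together with (3.3) and (3.4), they give our main result.

**Theorem 3.3.** *Let $A\in\mathbb R^{m\times n}$ with $m\ge n>k$, let $q\ge0$ and $0<\delta\le1/2$, and assume* (A1)–(A4)*. With probability at least $1-\delta$ over the Gaussian matrix $\Omega$, for all rounding errors allowed by* (A1)*, Algorithm 1.1 computes an approximation satisfying*
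$$\|A-\widehat A\|_F\le\|(I-QQ^T)A\|_F+c\,\frac{\log(1/\delta)}{\delta}\,mk^{3/2}u\,\big(\|A\|_F+q\|A\|_2\big).$$
*Here $Q$ is the basis obtained in exact arithmetic from the same $\Omega$ and $q$, and $c$ is an absolute constant.*

For $q=0$ and fixed $\delta$, the rounding term is smaller than that in (1.1) by a factor of order $(n/k)^{1/2}$. No higher order terms in $u$ have been omitted.

### 3.1. The effect of oversampling

The rounding term can be reduced further if we compare with the usual expected error bound [7, Thm. 10.5]. Let $k=r+p$ with $r,p\ge2$. In the coordinates of section 2, let $G$ comprise the first $r$ rows of $\Omega$ and take $Z=[G^+\ \ 0]$, as in [3]. By [7, Props. 10.1, 10.2, and A.3],
$$\mathbb E\|A-A\Omega Z\|_F^2=\Big(1+\frac r{p-1}\Big)\sum_{i>r}\sigma_i^2,\qquad\Pr\Big(\|Z\|_2\ge\frac{ek^{1/2}}{p+1}\,y\Big)\le y^{-(p+1)}.$$
Thus $\mathbb E\|Z\|_2^2\le ck/p^2$, while Lemma 3.2 gives $\mathbb E\Phi^2\le c(mku\|A\|_F)^2$. We take expectations in Lemma 2.1, bound $\mathbb E(\Phi\|Z\|_2)$ by the Cauchy–Schwarz inequality, and use (3.3) and (3.4).

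**Theorem 3.4.** *Let $m\ge n>k=r+p$ with $r,p\ge2$, let $q\ge0$, and assume* (A1)–(A4)*. For Gaussian $\Omega$,*
$$\mathbb E\|A-\widehat A\|_F\le\Big(1+\frac r{p-1}\Big)^{1/2}\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}+cmku\Big(\frac{k^{1/2}}p\|A\|_F+(q+1)^{1/2}\|A\|_2\Big).$$

Table 3.1 compares the bounds.

**Table 3.1.** *Order of the rounding term relative to $\|A\|_F$, for Gaussian $\Omega$ and fixed $q$ and $\delta$.*

| | Compared with | $q=0$ | $q\ge1$ |
|---|---|---|---|
| Stated in [4] | exact arithmetic error | $mn^{1/2}ku$ | $mk^{3/2}u$ |
| Theorem 3.3 | exact arithmetic error | $mk^{3/2}u$ | $mk^{3/2}u$ |
| Theorem 3.4, $p\ge k^{1/2}$ | expected error bound for $q=0$ | $mku$ | $mku$ |

### 3.2. A counterexample

Unlike [4, Thm. 2.3], Theorem 3.3 has a failure probability and does not cover all isotropic test matrices. Neither feature can be removed. Use IEEE double precision with rounding to nearest and summation from left to right. Take $k=1$, $\theta=u/4$, and
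$$A=\begin{bmatrix}\theta^2&0&0&0\\0&1&\theta&-1\\0&0&0&0\\0&0&0&0\end{bmatrix}.$$
Let the test vector $\omega$ have independent, equally likely entries $\pm1$, so that it is isotropic. With probability $1/2$ we have $\omega_2=\omega_4$. Then $A\omega=(\pm\theta^2,\pm\theta,0,0)^T$, and the exact arithmetic error is at most $2\theta$ for every $q$.

However, $\mathrm{fl}(\omega_2+\theta\omega_3)=\omega_2$, so the computed product is $\pm\theta^2e_1$. All subsequent computed bases are multiples of $e_1$, and hence $\|A-\widehat A\|_F\ge\sqrt2$. The bound of [4, Thm. 2.3] is $O(u)$ here, so it fails with probability at least $1/2$.

For Gaussian $\omega$ the same conclusions hold whenever all entries lie within $\theta^2$ of 1. This event has tiny but positive probability, so [4, Cor. 2.4 and Thm. 2.5] also require a probability of failure.

## 4. Concluding remarks

For Gaussian test matrices and a fixed failure probability, the rangefinder amplifies the sum of its local errors by a factor of order at most $k^{1/2}$, and this order is attained. The result holds for every matrix and every number of power steps. Under (A1)–(A4) and for fixed $q$, it gives a rounding term of order $mk^{3/2}u\|A\|_F$ above the exact arithmetic error. With $p\ge k^{1/2}$ extra samples, the term above the classical expected error bound is of order $mku\|A\|_F$.

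The lower bound of Theorem 2.7 concerns general perturbations, and we do not claim that rounding errors attain the bound of Theorem 3.3. We have not analyzed structured test matrices or probabilistic models of rounding. Since Theorem 2.6 does not depend on the source of the residuals, any smaller bound for them, from such a model or from higher precision accumulation, carries over to the final error.
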